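# A short proof of the Bienstock–Mattia inequality for power grid cascades

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the partition inequality of Bienstock and Mattia is valid for their model of cascading blackouts. The proof examines a single edge, and it also yields a sparser inequality. As in the original proof, ties between optimal power flows must be resolved separately in each component of the network. An example shows that the inequality can fail otherwise.

## 1 Motivation

When some lines of a power grid are lost, the flows are redistributed and may overload other lines, which are then lost as well. Bienstock and Mattia [3] seek a cheapest set of lines to protect so that such a cascade leaves enough of the demand served. Their algorithm simulates a candidate plan and, if the plan fails, adds an inequality that excludes it.

Good inequalities are hard to find because protection is not monotone. Saving one line changes the later flows, and this can turn a successful plan into a failure. The main theorem of [3], Theorem 3.11, identifies lines whose protection can nevertheless be ignored.

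### 1.1 This paper

We reprove that theorem for every network, number of rounds, memory parameter and partition that it allows. We use no result of [3]. The convention on ties that is implicit there is stated in Section 2.1 and examined in Section 4.

The argument is as follows. A failed cascade cuts the network into parts that cannot serve enough demand on their own, so a successful cascade must keep some edge between two parts. We take the *first* round in which the two cascades disagree about a relevant edge. Until then this edge has carried the same flow in both, so one plan protects it and the other does not. Its term alone makes the inequality hold.

### 1.2 Prior work

The only earlier proof we know is the one in [3]. It shows by induction that every component of the second cascade either copies a component of the first or lies inside one part. Each inductive step takes two separate arguments, one for each kind of component, and each argument has its own case analysis of the edges.

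From [3] we take the bound on the demand served by a partition, and the idea that components meeting several parts evolve alike in both cascades. What we add is a decreasing sequence of edge sets $X^r$ to which the standard minimal-counterexample argument applies. The two kinds of component and their case analyses are then replaced by one comparison of capacities on one edge.

The cascade model descends from that of Dobson, Carreras, Lynch and Newman [4]. Treating components separately is common in such simulations; see [6]. The inequality strengthens a canonical cut of Balas and Jeroslow [1], in the spirit of logic-based Benders decomposition [5].

## 2 The model

We restate the extended cascade model of [3]. Let $G=(V,E)$ be a graph, possibly with parallel edges. Each node is a generator with output limits $P_k^{min}\le P_k^{max}$, a demand node with demand $D_k>0$, or neither. Units are chosen so that the total demand is 1. For a node set or subgraph $U$, let $\Gamma_U$ be its total demand and $\Omega_U$ the sum of $P_k^{max}$ over its generators.

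A *plan* is a vector $y\in\{0,1\}^E$. Under $y$, edge $e$ has capacity $u_e$ if $y_e=0$, and capacity $u_e^{new}>u_e$ if $y_e=1$. All other data are independent of the plan:

- the reactances $x_e$, the initial flows $p^0$ and the initial angles $\theta^0$;
- the scenario, which is a set $S\subseteq E$ of initially disabled edges;
- the number of rounds $R\ge1$, the memory parameter $\alpha\in[0,1]$ and the target $\mu\in[0,1]$.

**Procedure 2.1** *CASCADE UNDER PLAN $y$*

> **Initialize:** $G^1=G-S$, and $s^0_e=|p^0_e|$ for each edge $e$.
>
> **For** $r=1,2,\ldots$ **do**
>
> 1. Let $\mu^r=\sum_K\min\{\Gamma_K,\Omega_K\}$, summed over the components $K$ of $G^r$. If $\mu^r<\mu$, stop: $y$ *fails in round $r$*. Otherwise, if $r=R$, stop: $y$ *survives*.
> 2. Compute flows $p^r$ and angles $\theta^r$ in $G^r$ as in Section 2.1.
> 3. Give each edge $e$ of $G^r$ the *load* $s^r_e=\alpha|p^r_e|+(1-\alpha)s^{r-1}_e$.
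> 4. Let $\mathcal F^{r+1}$ be the set of edges of $G^r$ whose load exceeds their capacity under $y$. Set $G^{r+1}=G^r-\mathcal F^{r+1}$.

A plan survives only by reaching the second exit of Step 1. We write $G^r(y)$, $s^r(y)$ and so on to indicate the plan. Note that the plan enters only in Step 4.

An inequality is *valid* if every surviving plan satisfies it. It then also holds for the plans that survive a whole family of scenarios containing $S$.

### 2.1 Making Step 2 explicit

Step 2 solves the following linear program, which is (23)–(30) of [3]. Here $p_{qk}=-p_{kq}$, and $P_k$ is the net flow leaving $k$ along the edges of $G^r$.

$$
\begin{aligned}
\min\quad &\sum_{k\in V}|\theta_k-\theta_k^{r-1}|\\
\text{s.t.}\quad &x_{kq}\,p_{kq}=\theta_k-\theta_q &&\text{for each edge }\{k,q\}\text{ of }G^r,\\
&P_k^{min}\le P_k\le P_k^{max} &&\text{for each generator }k,\\
&-D_k\le P_k\le 0 &&\text{for each demand node }k,\\
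&P_k=0 &&\text{for each other node }k,\\
&\sum_{k\text{ a demand node}}(-P_k)\ \ge\ \mu^r .
\end{aligned}
$$

Only the last constraint links different components. In a component $K$ we have $\sum_{k\in K}P_k=0$, so the demand served in $K$ is at most $\min\{\Gamma_K,\Omega_K\}$. These bounds add up to $\mu^r$, so the last constraint says that every component attains its bound. The program therefore splits into one program for each component $K$, determined by $K$ and by the values of $\theta^{r-1}$ on $K$.

These programs may have several optimal solutions, so the procedure needs a rule for ties. By the *state* of a subgraph in round $r$ we mean the values of $\theta^r$, $p^r$ and $s^r$ on its nodes and edges.

**Assumption.** Ties are resolved componentwise: the optimal solution chosen for a component $K$ of $G^r$ depends only on $r$, on $K$, and on the state of $K$ in round $r-1$.

This is automatic when optimal solutions are unique. It also holds if we always choose the lexicographically smallest optimal $\theta$. The proof in [3] relies on this convention in its Claim, where a component common to two cascades is taken to receive the same flows and angles in both.

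**Lemma 2.2** *Let $y$ and $y'$ be plans whose cascades complete round $t\ge1$, and let $e$ be an edge. Suppose that for each $1\le i\le t$ some graph $K_i$ containing $e$ is a component of both $G^i(y)$ and $G^i(y')$. Then $s^t_e(y)=s^t_e(y')$.*

*Proof.* Put $K_0=G$, so that $K_0\supseteq K_1\supseteq\cdots\supseteq K_t$. The state of $K_0$ in round 0 is the same under both plans. By the Assumption and Step 3, the state of $K_{i-1}$ in round $i-1$ determines the state of $K_i$ in round $i$, without reference to the plan. Hence $K_t$ has the same state in round $t$ under both plans. ∎

## 3 The combinatorial inequality

Let $y^*$ be a plan that fails in round $\hat r$, and put $I_j=\{e: y^*_e=j\}$ for $j=0,1$. A surviving plan must differ from $y^*$ somewhere, and the theorem narrows down where.

Let $\Pi$ be a partition of the components of $G^{\hat r}(y^*)$. We identify each class with the set of nodes it covers, so that $\Pi$ is also a partition of $V$.

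**Definition 3.1** *An edge is* crossing *if its ends lie in different classes of $\Pi$. A component of $G^r(y^*)$* shatters *$\Pi$ if it meets at least two classes.*

**Notation 3.2** *For $1\le r\le\hat r$, let $X^r$ be the set of edges of $G$ that are crossing or have an end in a component of $G^r(y^*)$ that shatters $\Pi$. For $r\ge2$, let $Z^r=X^r\cap\mathcal F^r(y^*)$.*

The sets $Z^r$ are exactly those of [3, Notation 3.9]. Each shattering component is contained in a shattering component of the previous round, so

$$X^1\supseteq X^2\supseteq\cdots\supseteq X^{\hat r}.\tag{1}$$

As an illustration, let $G^1$ be the path with edges $12,23,34,45,56$, and let $\hat r=3$. Suppose that $\mathcal F^2(y^*)=\{34,56\}$ and $\mathcal F^3(y^*)=\{12\}$, and that the classes are $\{1\}$ and $\{2,\ldots,6\}$. Then $X^2=\{12,23,34\}$ and $X^3=\{12\}$. Thus $Z^2=\{34\}$ and $Z^3=\{12\}$, and the loss of edge $56$ is ignored.

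The inequality of Bienstock and Mattia is

$$\sum_{r=2}^{\hat r}\ \sum_{e\in I_0\cap Z^r}y_e\ +\ \sum_{e\in I_1}(1-y_e)\ \ge\ 1.\tag{2}$$

**Theorem 3.3** ([3, Theorem 3.11]) *In the model of Section 2, with ties resolved componentwise, inequality (2) is valid whenever*

$$\sum_{J\in\Pi}\min\{\Gamma_J,\Omega_J\}<\mu.\tag{3}$$

*Proof.* Let $y$ survive. The terms of (2) are nonnegative, so it suffices to find one that equals 1.

Since $\hat r\le R$, we have $\mu^{\hat r}(y)\ge\mu$. If every component of $G^{\hat r}(y)$ lay within a class, then $\mu^{\hat r}(y)$ would be at most the sum in (3), because a sum of minima is at most the minimum of the sums. So $G^{\hat r}(y)$ has a crossing edge, whereas $G^{\hat r}(y^*)$ has none.

We can therefore choose the **smallest** $r$ for which some edge $e\in X^r$ belongs to exactly one of $G^r(y)$ and $G^r(y^*)$. Both cascades start from $G-S$, so $r\ge2$.

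Let $1\le i<r$. By (1) we have $e\in X^i$. Edges are never restored, so $e$ lies in one of $G^i(y)$ and $G^i(y^*)$, and by minimality it lies in both. Its component $K_i$ in $G^i(y^*)$ contains both ends of an edge of $X^i$, and hence shatters $\Pi$. Every edge of $G$ with an end in $K_i$ is therefore in $X^i$. By minimality again, $K_i$ is also a component of $G^i(y)$.

Lemma 2.2 now gives $s_e^{r-1}(y)=s_e^{r-1}(y^*)$. Under this common load one plan keeps $e$ and the other loses it, so

$$y_e\ne y_e^*\qquad\text{and}\qquad u_e<s_e^{r-1}(y^*)\le u_e^{new}.\tag{4}$$

If $y^*_e=1$, then $e\in I_1$ and $1-y_e=1$. If $y^*_e=0$, then $e\in\mathcal F^r(y^*)$ by (4), so $e\in I_0\cap Z^r$ and $y_e=1$. ∎

### 3.1 An improvement

Call an edge $e$ *critical* if, for some $2\le r\le\hat r$, it lies in both $X^r$ and $G^{r-1}(y^*)$ and satisfies $u_e<s_e^{r-1}(y^*)\le u_e^{new}$. The set $C$ of critical edges is determined by $\Pi$ and the failed cascade. The edge found in the proof is critical by (4), which gives the following.

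**Corollary 3.4** *Under the hypotheses of Theorem 3.3, the following inequality is valid:*

$$\sum_{e\in C\cap I_0}y_e+\sum_{e\in C\cap I_1}(1-y_e)\ \ge\ 1.\tag{5}$$

Every term of (5) occurs in (2), since an edge of $I_0$ that is critical with index $r$ lies in $Z^r$.

Inequality (5) also incorporates both post-processing improvements stated in [3, Section 3.1.1]. Let $t$ be the first round in which $s^t_e(y^*)>u_e$. Those improvements delete the term of $e$ in two situations, and in neither is $e$ critical.

(a) $s^t_e(y^*)>u_e^{new}$. Then $e$ is removed before its load has ever been in $(u_e,u_e^{new}]$.

(b) $y^*_e=1$ and $t=\hat r-1$. Then $e$ could be critical only with $r=\hat r$, and it would remain in $G^{\hat r}(y^*)$. But no component of that graph shatters $\Pi$, so it contains no edge of $X^{\hat r}$.

Bienstock and Mattia mention, without stating them, further criteria for deleting terms indexed by $I_1$. Corollary 3.4 may overlap with these.

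## 4 The role of ties

This section is not needed for the proof. It shows that Theorem 3.3 becomes false if the Assumption is dropped, so that the choice made in one component may depend on another. The sensitivity of simulated cascades to the solver has been noted in [2]. For readability we use a total demand of 4. Dividing all powers, capacities and angles by 4 restores the normalization.

**The network.** Let $A$ have generators $a,b,c$ with output ranges $[0,2]$, $[0,1]$, $[0,2]$, a node $d$ with demand 2, and one further node $z$. Its edges are $ad$, $bd$, $dz$ and two parallel edges $cd$, all with $x_e=u_e=1$ and $u_e^{new}=2$. Initially $\theta_c=1$ and the other angles are 0, so each edge $cd$ carries one unit.

Let $G$ consist of $A$ and a disjoint copy $A'$. The scenario removes one parallel edge from each copy. Take $\alpha=1$, $R=3$ and $\mu=7/8$. Below, $\delta_k$ is the change of angle at $k$ in the current round. We always have $\delta_z=\delta_d$.

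**The plan $y^*=0$.** In round 1 the program for $A$ minimizes $|\delta_a|+|\delta_b|+|\delta_c|+2|\delta_d|$, and serving the demand requires $\delta_a+\delta_b+\delta_c-3\delta_d=1$. The unique optimum has $\delta_d=-1/3$ and $\delta_a=\delta_b=\delta_c=0$. The flows on $ad,bd,cd$ are $1/3,1/3,4/3$. Thus $cd$ is removed, and so is its copy $c'd'$.

In round 2 the program for $\{a,b,d,z\}$ minimizes $|\delta_a|+|\delta_b|+2|\delta_d|$, and serving the demand requires $\delta_a+\delta_b-2\delta_d=4/3$. The flows $(1,1)$ and $(5/3,1/3)$ on $(ad,bd)$ are both optimal, each with $\delta_d=0$. Suppose the solver returns $(5/3,1/3)$ in $A$ and $(1,1)$ in $A'$. Then $ad$ is removed, and $y^*$ fails with $\mu^3=3/4$.

The classes $\{a\}$, $\{c\}$, $\{b,d,z\}$ and $V(A')$ satisfy (3), with left-hand side $3/4$. Inequality (2) reads $y_{cd}+y_{ad}\ge1$.

**A surviving plan that violates (2).** Let $y$ protect only $c'd'$. That edge now stays, and the flows in $A'$ do not change in round 2. The program for the whole network in round 2 differs from the one above, so even a deterministic solver may now return $(1,1)$ in $A$. No further edge is removed, and $y$ survives.

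The Assumption can be avoided by defining survival in the worst case, that is, by requiring a plan to survive for every choice of optimal solutions. Each pair $(r,K)$ occurs at most once in a failed cascade of $y^*$, so some componentwise rule reproduces that cascade. A plan that survives in the worst case survives under this rule. Given (3), it therefore satisfies (2) and (5).
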